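\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\iprod}[2]{\left\langle #1, #2 \right\rangle}

\title{Proximal boosting: a short proof of the convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal boosting builds a predictor from weak learners by imitating the proximal point method.
Fouillen, Boyer and Sangnier proved that it converges linearly for smooth and strongly convex risks, and that its residual variant converges in $O(1/\sqrt T)$ for convex Lipschitz risks.
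This paper gives short, self-contained proofs of both theorems, with the same algorithms, step sizes and hypotheses.
The non-differentiable case follows from the optimality condition of the proximal step, tested at a minimizer translated by the residual.
Both bounds come out sharper.
In particular, the factor $\zeta^{-4}$ in the non-differentiable case, where $\zeta$ is the edge of the weak learners, becomes $\zeta^{-2}$.
\end{abstract}

\section{Introduction}

Boosting constructs an accurate predictor by adding simple models one at a time \citep{freund1997}.
Since the work of \citet{mason2000} and \citet{friedman2001}, it has been understood as a descent method for the empirical risk, in which each direction is replaced by the weak learner that fits it best.
The difficulty in proving convergence is that this fit may be very poor.

For smooth and strongly convex risks, a small correlation with the gradient is enough to obtain a linear rate.
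For non-differentiable risks, \citet{grubb2011} showed that subgradient boosting can stall, and they restored convergence by carrying the unfitted part of each direction, called the residual, over to the next iteration.
Later, \citet{fouillen2018} replaced subgradients by proximal directions.
Their Theorem~2 is a linear rate for \emph{proximal boosting} in the smooth and strongly convex case.
Their Theorem~3, which covers the non-differentiable losses that motivate the method, is an $O(1/\sqrt T)$ rate for \emph{residual proximal boosting}.
Its proof takes several pages, and we know of no other.

A similar mechanism is used in distributed optimization under the name of error feedback.
It is analyzed by adding the stored error to the iterate \citep{stich2018,karimireddy2019}, an instance of the perturbed iterate technique of \citet{mania2017}.
The closest results are \citet[Theorem~III]{karimireddy2019}, for non-smooth convex functions and a constant step, and \citet[Theorem~4.2]{parshakova2026}, for decreasing steps, with a logarithmic factor but no boundedness assumption.
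Both have the dependence $\zeta^{-2}$.
However, they concern subgradient steps and store the error after multiplication by the step size, so they do not apply to residual proximal boosting.
As for proximal steps with relative errors, their study goes back to \citet{rockafellar1976}.
\citet{li2024} obtain linear rates through the Moreau envelope, provided that the error is small compared to the inverse of the condition number.

The contribution of this paper is a shorter route to the two theorems of \citet{fouillen2018}.
In the non-differentiable case, we borrow the translation by the stored error from the error feedback literature, but apply it to the point of comparison in the classical three-point inequality \citep{guler1991,chen1993}.
One iteration of boosting is then handled by a substitution.
In the smooth case, we observe that a boosting step achieves a fixed fraction of the decrease of the exact proximal step.

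Section~\ref{sec:problem} sets the notation and Section~\ref{sec:algorithms} recalls the two algorithms.
Section~\ref{sec:cv} states the rates and compares the arguments with earlier ones.
The complete analysis is in Appendix~\ref{app:analysis}.

\section{Problem and notation}
\label{sec:problem}

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathcal X\times\R$, a class $\F$ of functions from $\mathcal X$ to $\R$ (the weak learners), and a loss $\ell\colon\R\times\R\to\R$ that is convex in its second argument.
Boosting addresses the problem
\[
  \underset{f\in\lin\F}{\operatorname{minimize}}\quad
  C(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).
\]
Writing $f(X_1^n)=(f(X_1),\dots,f(X_n))$, we have $C(f)=D(f(X_1^n))$, where $D(z)=\frac1n\sum_{i=1}^n\ell(Y_i,z_i)$ is convex on $\R^n$.
The Euclidean norm and inner product are denoted by $\norm{\cdot}$ and $\iprod{\cdot}{\cdot}$.
For a convex function $F\colon\R^n\to\R$ and $\lambda>0$, $\prox_{\lambda F}(x)$ is the unique minimizer of $u\mapsto F(u)+\norm{u-x}^2/(2\lambda)$.

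\section{Algorithms}
\label{sec:algorithms}

Both procedures of \citet{fouillen2018} produce models $f_0,f_1,\dots$ from positive steps $\lambda_1,\lambda_2,\dots$.
They start from the best constant model, a choice that plays no role here.
We denote the predictions, the exact proximal point and the pseudo-residuals at iteration $t$ by
\begin{equation}
  x_t=f_t(X_1^n),\qquad
  y_t=\prox_{\lambda_tD}(x_{t-1}),\qquad
  r_t=\frac{y_t-x_{t-1}}{\lambda_t}.
  \label{equ:notation}
\end{equation}
Algorithm~\ref{alg:prox} fits a weak learner to $r_t$.
Algorithm~\ref{alg:res} fits it to $r_t+\Delta_{t-1}$, where the residual $\Delta_{t-1}$ is what the previous weak learner left unexplained.

\begin{algorithm}[ht]
  \begin{algorithmic}[1]
    \REQUIRE $f_0\in\lin\F$ and $\lambda_1,\dots,\lambda_T>0$.
    \FOR{$t=1$ \TO $T$}
      \STATE Choose $g_t\in\argmin_{g\in\F}\norm{g(X_1^n)-r_t}$, with $r_t$ given by \eqref{equ:notation}.
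      \STATE $f_t\gets f_{t-1}+\lambda_tg_t$.
    \ENDFOR
  \end{algorithmic}
  \caption{Proximal boosting \citep{fouillen2018}.}
  \label{alg:prox}
\end{algorithm}

\begin{algorithm}[ht]
  \begin{algorithmic}[1]
    \REQUIRE $f_0\in\lin\F$ and $\lambda_1,\dots,\lambda_T>0$.
    \STATE $\Delta_0\gets0$.
    \FOR{$t=1$ \TO $T$}
      \STATE Choose $g_t\in\argmin_{g\in\F}\norm{g(X_1^n)-(r_t+\Delta_{t-1})}$, with $r_t$ given by \eqref{equ:notation}.
      \STATE $f_t\gets f_{t-1}+\lambda_tg_t$.
      \STATE $\Delta_t\gets r_t+\Delta_{t-1}-g_t(X_1^n)$.
    \ENDFOR
  \end{algorithmic}
  \caption{Residual proximal boosting \citep{fouillen2018}.}
  \label{alg:res}
\end{algorithm}

\section{Convergence results}
\label{sec:cv}

As in \citet{grubb2011} and \citet{fouillen2018}, the quality of the weak learners is measured by their edge $\zeta\in(0,1]$.
\begin{description}
  \item[(A)] Every $r\in\R^n$ admits some $g\in\F$ with $\norm{g(X_1^n)-r}^2\le(1-\zeta^2)\norm{r}^2$.
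\end{description}
Since $\sqrt{1-\zeta^2}\le1-\zeta^2/2$, each fit in the two algorithms then has relative error at most $1-\zeta^2/2$.
Nothing else about $\F$ will be used.

The first result concerns Algorithm~\ref{alg:prox}.
We call $D$ (and $C$) $L$-smooth and $\kappa$-strongly convex, for $L,\kappa>0$, when $D$ is differentiable and
\[
  \frac\kappa2\norm{x'-x}^2\le D(x')-D(x)-\iprod{\nabla D(x)}{x'-x}\le\frac L2\norm{x'-x}^2,
  \qquad\forall x,x'\in\R^n.
\]
Note that this forces $\kappa\le L$.

\begin{theorem}
\label{thm:smooth}
  Suppose that (A) holds and that $C$ is $L$-smooth and $\kappa$-strongly convex, with a minimizer $f^\star$ over $\lin\F$.
  With $\lambda_t=\frac{\zeta^2}{8L}$, every sequence produced by Algorithm~\ref{alg:prox} satisfies
  \[
    C(f_T)-C(f^\star)\le\left(1-\frac{\zeta^4\kappa}{12L}\right)^T\left(C(f_0)-C(f^\star)\right).
  \]
\end{theorem}
\begin{proof}
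  We have $x_t-y_t=\lambda_t(g_t(X_1^n)-r_t)$, so (A) gives
  \begin{equation}
    \norm{x_t-y_t}\le\left(1-\frac{\zeta^2}{2}\right)\lambda_t\norm{r_t}.
    \label{equ:plain}
  \end{equation}
  Apply Theorem~\ref{thm:app_smooth} (Appendix~\ref{app:analysis}) with $F=D$ and $x^\star=f^\star(X_1^n)$.
\end{proof}

Theorem~\ref{thm:smooth} implies Theorem~2 of \citet{fouillen2018}, which has $21$ in place of $12$.

The second result concerns Algorithm~\ref{alg:res} and requires no differentiability.
We call $D$ (and $C$) $G$-Lipschitz when $|D(x)-D(x')|\le G\norm{x-x'}$ for all $x,x'\in\R^n$.

\begin{theorem}
\label{thm:lipschitz}
  Suppose that (A) holds and that $C$ is convex and $G$-Lipschitz, with a minimizer $f^\star$ over $\lin\F$.
  Let $(f_t)_t$ be produced by Algorithm~\ref{alg:res} with $\lambda_t=1/\sqrt t$, and suppose that $f^\star(X_1^n)$ and all the $f_t(X_1^n)$ have norm at most $R$.
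  Then, for every $T\ge1$,
  \[
    \min_{1\le t\le T}C(f_t)-C(f^\star)\le\frac{2R^2}{\sqrt T}+\frac{12G^2}{\zeta^2\sqrt T}.
  \]
\end{theorem}
\begin{proof}
  We have $x_t=x_{t-1}+\lambda_t(r_t+\Delta_{t-1}-\Delta_t)$, and $\Delta_t$ is the error made in fitting $r_t+\Delta_{t-1}$.
  Hence
  \begin{equation}
    \Delta_0=0,\qquad
    x_t+\lambda_t\Delta_t=y_t+\lambda_t\Delta_{t-1},\qquad
    \norm{\Delta_t}\le\left(1-\frac{\zeta^2}{2}\right)\norm{r_t+\Delta_{t-1}}.
    \label{equ:residual}
  \end{equation}
  Apply Theorem~\ref{thm:app_lipschitz} (Appendix~\ref{app:analysis}) with $F=D$ and $x^\star=f^\star(X_1^n)$, use $\sum_{t=1}^T1/\sqrt t\le2\sqrt T$, and divide by $T$.
\end{proof}

Since $\zeta\le1$, Theorem~\ref{thm:lipschitz} implies Theorem~3 of \citet{fouillen2018}, whose bound is
\[
  \frac{2R^2}{\sqrt T}+\frac{40G^2}{\zeta^4\sqrt T}+\frac{2G^2}{\zeta^4T^{3/2}}.
\]

\begin{remark}
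  The following steps of the earlier arguments are no longer needed.
  \begin{enumerate}
    \item In the Lipschitz case, \citet[Lemma~5 and Theorem~6]{fouillen2018} compare $y_t$ with $x^\star$.
    This creates inner products with the fitting error, which call for a second telescoping identity and leave a boundary term to be absorbed.
    Three norms are then estimated: those of the residual, of the fitted direction, and of its difference with the proximal direction.
    Comparing $y_t$ with $x^\star-\lambda_t\Delta_{t-1}$ leaves one sum, a boundary term of the right sign, and only the residual to bound.
    No product of two quantities of order $G/\zeta^2$ has to be estimated, which is why $\zeta^{-4}$ disappears.

    \item The error feedback argument, transposed to Algorithm~\ref{alg:res}, would follow $z_t=x_t+\lambda_t\Delta_t$ and expand $\norm{z_t-x^\star}^2$ along the recursion
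    \[
      z_t=z_{t-1}+\lambda_tr_t+(\lambda_t-\lambda_{t-1})\Delta_{t-1}.
    \]
    It would then have to control two kinds of cross terms, because $-r_t$ is a subgradient at $y_t$ rather than at $z_{t-1}$, and because of the last term.
    In our proof, the first is replaced by Lipschitz continuity of $D$.
    The second does not arise, since the cross term of the potential \eqref{equ:potential} does not depend on the step.

    \item In the smooth case, \citet[Theorem~4]{fouillen2018} expand $D$ at $x_{t-1}$.
    They must therefore relate the gradient, the proximal direction and the fitted direction, using Lipschitz continuity of $\nabla D$.
    We expand $D$ at $y_t$, where the gradient is exactly $-r_t$.
  \end{enumerate}
\end{remark}

\section{Conclusion}

Both convergence theorems for proximal boosting follow in a few lines from the optimality condition at the exact proximal point, and with better constants.
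For the residual algorithm, the argument covers all non-increasing step sizes and gives the dependence on the edge known for error feedback.
We make no claim that the order $1/\sqrt T$ is optimal for this algorithm.

\appendix
\section{Analysis of inexact proximal iterations}
\label{app:analysis}

\subsection{Setting}

Let $F\colon\R^n\to\R$ be convex, $\zeta\in(0,1]$ and $x^\star\in\R^n$.
Given points $(x_t)_{t\ge0}$ and positive steps $(\lambda_t)_{t\ge1}$, put $y_t=\prox_{\lambda_tF}(x_{t-1})$ and $r_t=(y_t-x_{t-1})/\lambda_t$.
We only assume \eqref{equ:plain} or \eqref{equ:residual}, so the results below also cover the abstract Theorems~4 and~6 of \citet{fouillen2018}, whose directions and residuals are the opposites of ours.

The optimality condition for $y_t$ is that $-r_t$ is a subgradient of $F$ at $y_t$.
Thus, for every $w\in\R^n$,
\begin{equation}
  F(y_t)-F(w)\le\iprod{r_t}{w-y_t}\le\frac{\norm{x_{t-1}-w}^2-\norm{y_t-w}^2}{2\lambda_t},
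  \label{equ:three}
\end{equation}
where the last two members differ by $\lambda_t\norm{r_t}^2/2$ because $x_{t-1}=y_t-\lambda_tr_t$.
This is the three-point inequality.
Its first half, at $w=x_{t-1}$, reads
\begin{equation}
  \lambda_t\norm{r_t}^2\le F(x_{t-1})-F(y_t).
  \label{equ:descent}
\end{equation}

\subsection{Smooth and strongly convex function}

\begin{theorem}
\label{thm:app_smooth}
  Let $F$ be $L$-smooth and $\kappa$-strongly convex.
  If \eqref{equ:plain} holds with $\lambda_t=\frac{\zeta^2}{8L}$ for all $t\ge1$, then
  \[
    F(x_T)-F(x^\star)\le\left(1-\frac{\zeta^4\kappa}{12L}\right)^T\left(F(x_0)-F(x^\star)\right).
  \]
\end{theorem}

\begin{proof}
  Let $\delta_t=F(x_{t-1})-F(y_t)\ge0$ be the decrease of the exact step.
  Since $\nabla F(y_t)=-r_t$, smoothness at $y_t$, \eqref{equ:plain} and \eqref{equ:descent} give
  \[
    F(x_t)-F(y_t)
    \le\left(1-\frac{\zeta^2}{2}+\frac{L\lambda_t}{2}\right)\lambda_t\norm{r_t}^2
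    \le\left(1-\frac{7\zeta^2}{16}\right)\delta_t.
  \]
  Strong convexity at $y_t$ gives $F(y_t)-F(x^\star)\le\max_{s\ge0}\left(s\norm{r_t}-\kappa s^2/2\right)=\norm{r_t}^2/(2\kappa)$.
  So, by \eqref{equ:descent} and $\zeta^2\kappa\le L$,
  \[
    F(x_{t-1})-F(x^\star)\le\left(1+\frac{1}{2\kappa\lambda_t}\right)\delta_t\le\frac{5L}{\zeta^2\kappa}\,\delta_t.
  \]
  As $\frac7{16}\ge\frac5{12}$, the two displays yield
  \[
    F(x_{t-1})-F(x_t)\ge\frac{5\zeta^2}{12}\,\delta_t\ge\frac{\zeta^4\kappa}{12L}\left(F(x_{t-1})-F(x^\star)\right),
  \]
  and the claim follows by induction.
\end{proof}

\subsection{Lipschitz convex function}

In the next proof, the bound on the residual is that of \citet{grubb2011}, and the final summation follows \citet{zinkevich2003}.

\begin{theorem}
\label{thm:app_lipschitz}
  Let $F$ be $G$-Lipschitz and $(\lambda_t)_t$ be non-increasing.
  If \eqref{equ:residual} holds for all $t\ge1$ and $\norm{x_t-x^\star}\le2R$ for $0\le t<T$, then
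  \[
    \sum_{t=1}^T\left(F(x_t)-F(x^\star)\right)\le\frac{2R^2}{\lambda_T}+\frac{6G^2}{\zeta^2}\sum_{t=1}^T\lambda_t.
  \]
\end{theorem}

\begin{proof}
  By \eqref{equ:descent}, $\lambda_t\norm{r_t}^2\le G\lambda_t\norm{r_t}$, so $\norm{r_t}\le G$.
  The constant $B=2G/\zeta^2$ satisfies $G+(1-\zeta^2/2)B=B$, so \eqref{equ:residual} gives $\norm{\Delta_t}\le B$ for all $t$ by induction.

  For $\lambda>0$, define
  \begin{equation}
    V_t(\lambda)=\frac{\norm{x_t-x^\star+\lambda\Delta_t}^2}{2\lambda}
    =\frac{\norm{x_t-x^\star}^2}{2\lambda}+\iprod{x_t-x^\star}{\Delta_t}+\frac\lambda2\norm{\Delta_t}^2.
    \label{equ:potential}
  \end{equation}
  Take $w=x^\star-\lambda_t\Delta_{t-1}$ in \eqref{equ:three}.
  By \eqref{equ:residual}, $y_t-w=x_t-x^\star+\lambda_t\Delta_t$, so the right-hand side of \eqref{equ:three} is exactly $V_{t-1}(\lambda_t)-V_t(\lambda_t)$.
  Since $\norm{x_t-y_t}\le2B\lambda_t$ and $\norm{w-x^\star}\le B\lambda_t$, Lipschitz continuity gives
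  \begin{equation}
    F(x_t)-F(x^\star)\le V_{t-1}(\lambda_t)-V_t(\lambda_t)+3GB\lambda_t.
    \label{equ:step}
  \end{equation}

  When $\lambda$ decreases, only the first of the three terms in \eqref{equ:potential} can increase.
  Hence $V_t(\lambda_{t+1})-V_t(\lambda_t)\le2R^2(1/\lambda_{t+1}-1/\lambda_t)$ for $1\le t<T$.
  Moreover, $V_0(\lambda_1)\le2R^2/\lambda_1$ and $V_T(\lambda_T)\ge0$.
  Summing \eqref{equ:step} therefore gives
  \[
    \sum_{t=1}^T\left(F(x_t)-F(x^\star)\right)
    \le\frac{2R^2}{\lambda_1}+2R^2\sum_{t=1}^{T-1}\left(\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\right)+3GB\sum_{t=1}^T\lambda_t
    =\frac{2R^2}{\lambda_T}+\frac{6G^2}{\zeta^2}\sum_{t=1}^T\lambda_t.
    \qedhere
  \]
\end{proof}

\end{document}
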